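\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Logistic Probability Forecasting in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression is the standard model for forecasting class probabilities, and the Brier loss is a standard way to score such forecasts. Together they give a non-convex problem. We construct a polynomial-time algorithm whose Brier loss exceeds that of the best multinomial logistic model of bounded norm by $O(n\ln T)$, on every sequence of $T$ examples in dimension $n$. The result holds for every twice continuously differentiable link with a Lipschitz inverse. The kernelized algorithm has regret $O(\sqrt T)$. Both rates are optimal. The constants depend on the norm bound and the number of classes, but the degree of the running time does not. For two classes we also obtain regret $O(n\ln(BT))$ with an absolute constant, in polynomial time for each fixed norm bound $B$, and regret $O(\sqrt T)$ when the link is smooth but unknown.
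\end{abstract}

\section{Introduction}
In online probability forecasting a learner repeatedly sees a signal, announces probabilities for $d$ classes, and is then told the outcome. No assumptions are made about the source of the data. The learner is judged by its regret, the amount by which its cumulative loss exceeds that of the best model in a given family.

\citet{ZK} studied this problem for the Brier loss and linear models. Their algorithms are efficient, with regret of order $n\ln T$ in dimension $n$ and of order $\sqrt T$ in a reproducing kernel Hilbert space (RKHS). On four of their six data sets, however, the smallest loss belonged to online logistic regression, which had no guarantee. This raises the question of whether an efficient algorithm can have the same guarantees against logistic models.

The Brier loss of a logistic model is not convex in its weights. It can have exponentially many local minima \citep{AHW}, and minimising it is NP-hard \citep{Sima}. \citet{ZV} showed that the Aggregating Algorithm has logarithmic regret against generalised linear models. Its integrals have to be estimated by Markov chain Monte Carlo, with no polynomial bound on the running time. The polynomial-time method of \citet{SSS} replaces the link by a uniformly close function from an RKHS. For weights of large norm $B$, the regret bound it gives has the form $T^{1-c/B}$.

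We answer the question affirmatively. Theorem~\ref{thm:main} gives regret $Cn\ln(1+T)$ against multinomial logistic models, and against any other smooth invertible link. Theorem~\ref{thm:kernel} gives a log-determinant bound in an RKHS, and hence regret $C\sqrt T$. The algorithm is deterministic and takes $O(t^3+tn)$ operations at step $t$ for fixed $d$, whatever the value of $B$. To our knowledge, no polynomial-time algorithm was known to reach these rates for general $B$, even for two classes and independent, identically distributed data.

The constant $C$ grows quickly with $B$. Under a standard hardness assumption, either the regret or the running time must be superpolynomial in $B$. For two classes we can put all of this cost into the running time (Theorem~\ref{thm:binary}). We can also compete with all smooth increasing links at once, provided their slopes are bounded away from zero (Theorem~\ref{thm:sim}).

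The main idea is to expand the link around a point that follows the learner's own forecasts. The regret against a model contains a negative term, the squared distance between the model's forecasts and the learner's. Up to a constant factor, this term bounds the second-order remainder of the expansion. It is therefore enough to approximate the curvature of the link to a \emph{constant} accuracy, independent of $T$. A second idea, a log-determinant barrier, controls the approximated remainder at a cost linear in $n$.

Section~\ref{sec:frame} sets up the game. The algorithm is derived in Section~\ref{sec:alg} and analysed in Section~\ref{sec:bound}. Kernels and unknown links are treated in Section~\ref{sec:kernel}. Section~\ref{sec:disc} contains lower bounds and further comparison with earlier work.

\section{Framework}\label{sec:frame}
Let $\Omega\subset\R^d$ be the probability simplex. At each step $t=1,2,\dots$:
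\begin{enumerate}
\item Reality reveals a signal $x_t\in\R^n$ with $\|x_t\|\le1$;
\item Learner chooses a forecast $\gamma_t\in\Omega$;
\item Reality reveals $y_t\in\Omega$, and Learner loses $\|y_t-\gamma_t\|^2$.
\end{enumerate}
Norms of vectors, matrices and tensors are Euclidean (Frobenius) unless stated otherwise. A prime on a vector or matrix denotes transposition. We write $r_t=y_t-\gamma_t$, so $\|r_t\|^2\le2$.

Fix $B\ge1$ and a subspace $Z_0\subseteq\R^m$, and let $Z=\{z\in Z_0:\|z\|\le B\}$. A \emph{link} is a twice continuously differentiable map $\sigma:\R^m\to\R^d$ with $\sigma(Z)\subseteq\Omega$. An \emph{expert} is a linear map $W:\R^n\to Z_0$ with $\|W\|\le B$. Its scores and forecasts are
\[
 z_t=Wx_t\in Z,\qquad \xi_t=\sigma(z_t).
\]
We call the link \emph{invertible} if there are a number $L\ge1$ and a map $\tau:\Omega\to\R^m$ such that
\begin{equation}\label{eq:inv}
 \|\tau(\gamma)-z\|\le L\|\gamma-\sigma(z)\|\qquad(\gamma\in\Omega,\ z\in Z).
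\end{equation}
This holds whenever $\sigma$ has a Lipschitz inverse on $\sigma(Z)$: let $\tau(\gamma)$ be the preimage of a point of $\sigma(Z)$ nearest to $\gamma$.

The main example is the \emph{logistic link}, with $m=d$ and $\sigma^i(z)=e^{z^i}/\sum_je^{z^j}$. Centring the scores does not change the forecasts or increase $\|W\|$, so we take $Z_0=\{z:\sum_iz^i=0\}$. On $Z$ every probability is at least $1/L$, where $L=de^{2B}$. Thus \eqref{eq:inv} holds when $\tau(\gamma)$ is the projection of $(\ln\max(\gamma^i,1/L))_{i\le d}$ onto $Z_0$.

The regret against $W$ is
\begin{equation}\label{eq:regret}
 R_T(W)=\sum_{t=1}^T\bigl(\|y_t-\gamma_t\|^2-\|y_t-\xi_t\|^2\bigr)
 =2\sum_{t=1}^T\ip{r_t}{\xi_t-\gamma_t}-E,
\end{equation}
where $E=\sum_{t\le T}\|\xi_t-\gamma_t\|^2$.

For a parameter $a\ge1$ and a sequence of vectors $u=(u_1,\dots,u_T)$ put
\[
 G(u)=\ln\det\Bigl(I+\frac1a\sum_{t=1}^Tu_tu_t'\Bigr)
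 =\ln\det\Bigl(I+\frac1a\bigl(\ip{u_s}{u_t}\bigr)_{s,t\le T}\Bigr).
\]
For vectors in the unit ball of $\R^N$ we have $G(u)\le N\ln(1+T)$ and $G(u)\le T/a$.

Running time is counted in operations on real numbers. An evaluation of $\sigma$, its Jacobian or $\tau$ counts as one operation per entry. For the logistic link all three are given by explicit formulas.

\section{Derivation of the algorithm}\label{sec:alg}
Let $J(\hat z)$ be the Jacobian of $\sigma$ at a point $\hat z$, and let $\delta=z-\hat z$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
\begin{gathered}
 \sigma(z)=\sigma(\hat z)+J(\hat z)\delta+\psi(z,\hat z)[\delta,\delta],\\
 \psi(z,\hat z)=\int_0^1(1-s)\nabla^2\sigma(\hat z+s\delta)\,ds .
\end{gathered}
\end{equation}
The \emph{curvature} $\psi$ is a continuous function with values in $\R^{d\times m\times m}$. The first two terms of the expansion are affine in $W$ and will be handled by linear regression. We first prepare the tools for the last term.

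\subsection{Approximation of the curvature}
On the unit ball of any Hilbert space we use the kernel of \citet{SSS},
\[
 k(u,v)=\frac1{2-\ip uv}=\ip{\phi(u)}{\phi(v)},\qquad
 \phi(v)=\bigl(2^{-(j+1)/2}v^{\otimes j}\bigr)_{j\ge0}.
\]
Note that $\|\phi(v)\|\le1$.

\begin{lemma}\label{lem:approx}
Let $f:\R^N\to\R$ be continuous, $R>0$ and $\eta\in(0,1]$. There is a number $F$ such that, for every linear map $P$ from a Hilbert space to $\R^N$ with operator norm at most $R$, some $\theta$ with $\|\theta\|\le F$ satisfies
\[
 |f(Pv)-\ip\theta{\phi(v)}|\le\eta\qquad(\|v\|\le1).
\]
The number $F$ depends only on $N$, $R$, $\eta$ and on a bound and a modulus of continuity for $f$ on the ball of radius $R$. If $f$ extends holomorphically to the tube $\{\omega:\max_i|\mathrm{Im}\,\omega^i|\le1/2\}$ and $|f|\le1$ there, one can take $F=2(2N/\eta)^{8R^2}$.
\end{lemma}
\begin{proof}
Let $X$ be a standard Gaussian vector in $\R^N$, let $g$ be a bounded measurable function, and put $g_h(\omega)=\E g(\omega+hX)$ for $h>0$. The generating function of the Hermite polynomials gives
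\[
 g_h(\omega)=\E\Bigl[g(hX)e^{\ip X\omega/h-\|\omega\|^2/(2h^2)}\Bigr]
 =\sum_{j\ge0}\frac{\ip{U_j}{\omega^{\otimes j}}}{h^j\sqrt{j!}},
\]
where $\sum_j\|U_j\|^2=\E g(hX)^2$ by Parseval's identity. Hence $g_h(Pv)=\ip\theta{\phi(v)}$ with
\[
 \|\theta\|^2\le\sum_j\frac{2^{j+1}R^{2j}}{h^{2j}j!}\|U_j\|^2\le2e^{2R^2/h^2}\sup g^2 .
\]
For the first claim, let $g$ be $f$ composed with the projection onto the ball of radius $R$, and take $h$ small enough.

For the second claim, let $Y$ be an independent copy of $X$ and put
\[
 g(\omega)=\mathrm{Re}\,\E\bigl[f(\omega+\mathrm ihY)\,\mathbf 1\{h\|Y\|_\infty\le1/2\}\bigr].
\]
Consider the event that $h|X^j+\mathrm iY^j|\le1/2$ for all $j$. Conditionally on it, the mean of $f(\omega+hX+\mathrm ihY)$ is $f(\omega)$, by the mean value property in each coordinate. The event fails with probability at most $Ne^{-1/(8h^2)}$. So $|g_h-f|\le2Ne^{-1/(8h^2)}$, and we take $h^{-2}=8\ln(2N/\eta)$.
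\end{proof}

\subsection{The barrier}\label{ssec:barrier}
Suppose that a vector $v_t$ with $\|v_t\|\le1$ is known before the forecast at step $t$. We will choose it so that every expert's $\delta$ is a linear function of $v_t$. In view of \eqref{eq:regret}, \eqref{eq:taylor} and Lemma~\ref{lem:approx}, we then want the tensor $\sum_tv_t\otimes v_t\otimes r_t\otimes\phi(v_t)$ to be small relative to $\sum_tv_tv_t'$. We achieve this by leaving some steps out of the sum. A correction to the forecast will pay for those steps.

Each step is declared \emph{recorded} or \emph{skipped}. Put $\zeta_t=r_t\otimes\phi(v_t)$ on recorded steps and $\zeta_t=0$ on skipped ones. Let $\zeta_t^j$ be the coordinates of $\zeta_t$ in an orthonormal basis. Define
\begin{gather}
 S_t=aI+\sum_{s\le t}v_sv_s',\qquad C_t^j=\sum_{s\le t}\zeta_s^jv_sv_s',\notag\\
 Q_t(X)=\sum_jC_t^jXC_t^j=\sum_{s,u\le t}\ip{\zeta_s}{\zeta_u}\,(v_s'Xv_u)\,v_sv_u'.\label{eq:Q}
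\end{gather}
The last expression is computable, because $\ip{\zeta_s}{\zeta_u}=\ip{r_s}{r_u}k(v_s,v_u)$ for recorded $s,u$. For a parameter $\varepsilon\in(0,1]$ let
\begin{equation}\label{eq:A}
 A_t=\varepsilon^2S_t-Q_t(S_t^{-1}),\qquad
 \bar A_t=\varepsilon^2\bigl(S_{t-1}+\tfrac12v_tv_t'\bigr)-Q_{t-1}(S_t^{-1}).
\end{equation}
Step $t$ is recorded if $v_t'A_{t-1}^{-1}v_t\le1/100$. In this case the \emph{correction} is
\begin{equation}\label{eq:kappa}
 \kappa_t=\sum_{\text{recorded }s<t}k(v_s,v_t)\,(v_s'S_t^{-1}v_t)\,(v_s'\bar A_t^{-1}v_t)\,r_s\in\R^d .
\end{equation}
Otherwise the step is skipped and $\kappa_t=0$. Neither the decision nor $\kappa_t$ depends on $\gamma_t$ or $y_t$.

\begin{lemma}\label{lem:barrier}
All the matrices $A_t$ and $\bar A_t$ are positive definite, and $\|\kappa_t\|\le1/10$. For all vectors $u,w$,
\begin{equation}\label{eq:tensor}
 \Bigl\|\sum_{t\le T}\ip u{v_t}\ip w{v_t}\zeta_t\Bigr\|^2\le\varepsilon^2(u'S_Tu)(w'S_Tw).
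\end{equation}
The number $N_T$ of skipped steps satisfies
\begin{equation}\label{eq:skips}
 \frac{\varepsilon^2N_T}{200}\le G(v)+2\sum_{t\le T}\ip{r_t}{\kappa_t}-3\sum_{t\le T}\|\kappa_t\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $A_0=\varepsilon^2aI\succ0$. Suppose that $A=A_{t-1}\succ0$, and write $v=v_t$, $\bar A=\bar A_t$ and $q_j=C_{t-1}^jS_t^{-1}v$. By the Sherman--Morrison formula,
\[
 S_{t-1}^{-1}-S_t^{-1}=(1+v'S_{t-1}^{-1}v)\,S_t^{-1}vv'S_t^{-1}.
\]
Therefore
\begin{equation}\label{eq:gain}
 \bar A-A\succeq\tfrac12\varepsilon^2vv'+\sum_jq_jq_j' ,
\end{equation}
and in particular $\bar A\succ0$.

If the step is skipped, then $A_t=\bar A+\frac12\varepsilon^2vv'\succeq A+\varepsilon^2vv'$. So $A_t\succ0$ and
\begin{equation}\label{eq:inc1}
 \ln\frac{\det A_t}{\det A}\ge\ln\Bigl(1+\frac{\varepsilon^2}{100}\Bigr)\ge\frac{\varepsilon^2}{200}.
\end{equation}

Now let the step be recorded, and put $q=\sum_j\zeta_t^jq_j$. Expanding \eqref{eq:Q} gives
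\[
 A_t=\bar A-qv'-vq'+\bigl(\tfrac12\varepsilon^2-\|\zeta_t\|^2\,v'S_t^{-1}v\bigr)vv' .
\]
Since $A\preceq\varepsilon^2S_t$, we have $v'S_t^{-1}v\le\varepsilon^2v'A^{-1}v\le\varepsilon^2/100$. Hence
\begin{equation}\label{eq:ranktwo}
 A_t\succeq\bar A-qv'-vq'.
\end{equation}
The eigenvalues of $I-\bar A^{-1/2}A\bar A^{-1/2}$ lie in $[0,1)$. Let $\nu$ be the largest, so that $\ln(\det\bar A/\det A)\ge-\ln(1-\nu)\ge\nu$. The Cauchy--Schwarz inequality and \eqref{eq:gain} give $qq'\preceq\|r_t\|^2(\bar A-A)$, whence $q'\bar A^{-1}q\le\|r_t\|^2\nu$. Set
\[
 \mu=v'\bar A^{-1}q,\qquad \pi=(v'\bar A^{-1}v)(q'\bar A^{-1}q).
\]
Substituting the definition of $q$ shows that $\mu=\ip{r_t}{\kappa_t}$. Also $\mu^2\le\pi\le\|r_t\|^2\nu/100$. These two facts hold with any vector of $\R^d$ in place of $r_t$, so
\[
 \|\kappa_t\|^2\le\nu/100\le1/100 .
\]
For the actual residual we have $\pi\le\nu/50$.

The only possible non-zero eigenvalues of $\bar A^{-1/2}(qv'+vq')\bar A^{-1/2}$ are $\mu\pm\sqrt\pi$. Their absolute values are below $1/2$, so \eqref{eq:ranktwo} gives $A_t\succ0$. Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$, we get
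\begin{equation}\label{eq:inc2}
 \ln\frac{\det A_t}{\det A}\ge\nu-2\mu-2\mu^2-2\pi\ge0.9\nu-2\mu\ge3\|\kappa_t\|^2-2\ip{r_t}{\kappa_t}.
\end{equation}

This completes the induction. Since $A_T\preceq\varepsilon^2S_T$, we have $\ln(\det A_T/\det A_0)\le G(v)$. Summing \eqref{eq:inc1} and \eqref{eq:inc2} now gives \eqref{eq:skips}. Finally, the left-hand side of \eqref{eq:tensor} equals
\[
 \sum_j(u'C_T^jw)^2\le\bigl(u'Q_T(S_T^{-1})u\bigr)(w'S_Tw),
\]
and $Q_T(S_T^{-1})\preceq\varepsilon^2S_T$ because $A_T\succ0$.
\end{proof}

\subsection{Algorithm for an invertible link}\label{ssec:algo}
We fix the constants first. Let $H\ge1$ be an upper bound for $\|\sigma(z)-J(z)z\|+\|J(z)\|$ on $Z$, and choose
\[
 M\ge\max\Bigl(2B\sqrt m,\ HB\sqrt{2d},\ \sup_{Z\times Z}\|\psi\|\Bigr),\qquad\eta=\frac1{12L^2}.
\]
Apply Lemma~\ref{lem:approx} to each of the $dm^2$ entries of $\psi$, with $R=\sqrt2B$ and accuracy $\eta/\sqrt{dm^2}$. Let $F\ge1$ be at least $\sqrt{dm^2}$ times the largest of the resulting norm bounds. Put
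\[
 \varepsilon=\frac\eta F,\qquad\Lambda=\frac{600M^3}{\varepsilon^2},\qquad\beta=\frac1{M\Lambda}.
\]
None of these numbers depends on $n$ or $T$. The approximating functions themselves appear only in the analysis.

\begin{algorithm}[ht]
\caption{Forecasting against the experts $\sigma(Wx)$}\label{alg:main}
\begin{algorithmic}
\STATE Fix $a\ge1$ and set $W_1=0$.
\FOR{$t=1,2,\dots$}
\STATE Read $x_t$. Let $\hat z_t$ be the projection of $W_tx_t$ onto $Z$, and let $J_t=J(\hat z_t)$.
\STATE Set $v_t=(x_t,\ \hat z_t/B)/\sqrt2$ and $b_t=(\sigma(\hat z_t)-J_t\hat z_t,\ \mathrm{vec}(J_t)\otimes x_t)/H$.
\STATE Compute $\kappa_t$ as in Section~\ref{ssec:barrier}.
\STATE Set $h_t=\bigl(\sum_{s<t}\tilde y_sb_s'\bigr)\bigl(aI+\sum_{s\le t}b_sb_s'\bigr)^{-1}b_t$.
\STATE Output the projection $\gamma_t$ of $h_t+\Lambda\kappa_t$ onto $\Omega$.
\STATE Read $y_t$. Set $r_t=y_t-\gamma_t$ and $\tilde y_t=\gamma_t+r_t/\beta-\Lambda\kappa_t$.
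\STATE Set $W_{t+1}=W_t+(\tau(\gamma_t)-W_tx_t)x_t'$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the expansion point $\hat z_t$ comes from gradient descent trained on the learner's own forecasts. The vector $h_t$ comes from Aggregating Algorithm Regression (AAR), applied to each component and followed by a projection, as in \citet{ZK}. AAR is fed with magnified residuals, a device similar to the quadratic surrogate of \citet{HAK}.

The vectors $v_t$ and $b_t$ have norm at most $1$. All the computations can be done in the spans of $v_1,\dots,v_t$ and of $b_1,\dots,b_t$, using only inner products. By \eqref{eq:Q}, \eqref{eq:A} and \eqref{eq:kappa}, step $t$ needs a bounded number of products, factorisations and inversions of matrices of order at most $t$. It takes $O(t^3+t(d+m)^2)$ operations, together with the $t$ inner products $\ip{x_s}{x_t}$.

\section{Theoretical bounds}\label{sec:bound}
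\subsection{Any number of classes}
Fix an expert $W$, and put
\[
 \delta_t=z_t-\hat z_t,\qquad V=\sum_{t\le T}\|\delta_t\|^2,\qquad\rho_t=\psi(z_t,\hat z_t)[\delta_t,\delta_t].
\]
The first lemma shows that the negative term in \eqref{eq:regret} controls $V$. Its proof is the usual one for gradient descent \citep{CLW}.

\begin{lemma}\label{lem:centre}
$V\le B^2+L^2E$.
\end{lemma}
\begin{proof}
Write $u=W_tx_t$ and $\tau_t=\tau(\gamma_t)$. Since $\|x_t\|\le1$,
\begin{align*}
 \|W_{t+1}-W\|^2-\|W_t-W\|^2&\le2\ip{\tau_t-u}{u-z_t}+\|\tau_t-u\|^2\\
 &=\|\tau_t-z_t\|^2-\|u-z_t\|^2 .
\end{align*}
Projection onto $Z$ gives $\|\delta_t\|\le\|u-z_t\|$. Sum over $t$ and use \eqref{eq:inv}.
\end{proof}

The second lemma bounds the contribution of the remainders.

\begin{lemma}\label{lem:rem}
\[
 2\sum_{t\le T}\ip{r_t}{\rho_t}\le5\eta V+2aM^2+\Lambda\Bigl(G(v)+2\sum_{t\le T}\ip{r_t}{\kappa_t}-3\sum_{t\le T}\|\kappa_t\|^2\Bigr).
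\]
\end{lemma}
\begin{proof}
We have $\delta_t=Dv_t$, where $D=\sqrt2\,(W,\,-BI)$ and $\|D\|\le M$. In particular $\|\delta_t\|\le M$ and $\|\rho_t\|\le M^3$. So the skipped steps contribute at most $3M^3N_T=\Lambda\varepsilon^2N_T/200$. By \eqref{eq:skips}, this is at most the last term of the claim.

The pair $(z_t,\hat z_t)$ is the image of $v_t$ under a fixed linear map of operator norm at most $\sqrt2B$. By the choice of $F$, there is a linear map $\Theta$ into $\R^{d\times m\times m}$ with
\[
 \|\Theta\|\le F,\qquad\|\psi(z_t,\hat z_t)-\Theta\phi(v_t)\|\le\eta\quad\text{for all }t.
\]
Replacing $\psi(z_t,\hat z_t)$ by $\Theta\phi(v_t)$ on the recorded steps changes their contribution by at most $2\sqrt2\,\eta V\le3\eta V$.

For $i,l\le m$, stack the $d$ rows of $\Theta$ with indices $(\cdot,i,l)$ into a vector $\theta_{il}$. Then $\sum_{i,l}\|\theta_{il}\|^2\le F^2$. Let $D_i$ be the $i$-th row of $D$, written as a column. By \eqref{eq:tensor} and the Cauchy--Schwarz inequality,
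\begin{align*}
 \sum_{\text{recorded }t}\bigl\langle r_t,(\Theta\phi(v_t))[\delta_t,\delta_t]\bigr\rangle
 &=\sum_{i,l}\Bigl\langle\theta_{il},\sum_{t\le T}\ip{D_i}{v_t}\ip{D_l}{v_t}\zeta_t\Bigr\rangle\\
 &\le\varepsilon F\sum_iD_i'S_TD_i=\eta\,(a\|D\|^2+V).
\end{align*}
Thus the recorded steps contribute at most $5\eta V+2aM^2$.
\end{proof}

We also need the guarantee for AAR \citep[Theorem~1]{Vovk}. For targets $o_t\in[-Y,Y]$, the predictions $\hat o_t=(\sum_{s<t}o_sb_s)'(aI+\sum_{s\le t}b_sb_s')^{-1}b_t$ satisfy, for every vector $\alpha$,
\begin{equation}\label{eq:aar}
 \sum_{t\le T}(\hat o_t-o_t)^2\le\sum_{t\le T}(\alpha'b_t-o_t)^2+a\|\alpha\|^2+Y^2G(b).
\end{equation}

\begin{theorem}\label{thm:main}
For every $B\ge1$ and every invertible link there is a constant $C$ with the following property. For all $a\ge1$, all $n$ and $T$, all sequences of signals and outcomes, and all experts $W$, Algorithm~\ref{alg:main} satisfies
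\begin{equation}\label{eq:main}
 R_T(W)\le C\Bigl(a+\ln\det\Bigl(I+\frac1a\sum_{t=1}^Tx_tx_t'\Bigr)+\ln(1+T)\Bigr).
\end{equation}
In particular, $a=1$ gives $R_T(W)\le4Cn\ln(1+T)$. For the logistic link one can take $C=(de^B)^{O(B^2)}$.
\end{theorem}
\begin{proof}
By the definition of $b_t$, there is a matrix $\Gamma$, not depending on $t$, such that $\Gamma b_t=\sigma(\hat z_t)+J_t\delta_t$ and
\[
 \|\Gamma\|^2=H^2d(1+\|W\|^2)\le M^2 .
\]
Put $e_t=\Gamma b_t+\Lambda\kappa_t-\gamma_t$. By \eqref{eq:taylor},
\begin{equation}\label{eq:split}
 \xi_t-\gamma_t=e_t-\Lambda\kappa_t+\rho_t .
\end{equation}

For every $h\in\R^d$,
\[
 \beta\|h-\tilde y_t\|^2-\|r_t\|^2/\beta
 =\beta\|h+\Lambda\kappa_t-\gamma_t\|^2-2\ip{r_t}{h+\Lambda\kappa_t-\gamma_t}.
\]
For $h=h_t$ the right-hand side is non-negative, because $\gamma_t$ is the projection of $h_t+\Lambda\kappa_t$ onto a convex set containing $y_t$. For $h=\Gamma b_t$ it equals $\beta\|e_t\|^2-2\ip{r_t}{e_t}$. Each component of $\tilde y_t$ is at most $1+1/\beta+\Lambda/10\le2/\beta$ in absolute value. Summing \eqref{eq:aar} over the $d$ components therefore gives
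\[
 2\sum_t\ip{r_t}{e_t}\le\beta\sum_t\|e_t\|^2+aM^2+4dM\Lambda\,G(b).
\]
By \eqref{eq:split} and the bound $\|\rho_t\|\le M^2\|\delta_t\|$,
\begin{align*}
 \beta\sum_t\|e_t\|^2&\le3\beta E+3\beta\Lambda^2\sum_t\|\kappa_t\|^2+3\beta M^4V\\
 &\le\frac E2+3\Lambda\sum_t\|\kappa_t\|^2+\eta V .
\end{align*}
Here we used $\beta\le1/\Lambda\le1/600$ and $3\beta M^4=\varepsilon^2/200\le\eta$.

Insert \eqref{eq:split} into \eqref{eq:regret}, and apply the last two displays and Lemma~\ref{lem:rem}. All the terms containing $\kappa_t$ cancel, and we are left with
\[
 R_T(W)\le6\eta V-\frac E2+3aM^2+\Lambda G(v)+4dM\Lambda\,G(b).
\]
By Lemma~\ref{lem:centre} and the choice of $\eta$, we have $6\eta V-E/2\le B^2$.

For positive semidefinite $X$ and $Y$, $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Apply this to the Gram matrices of the two blocks of $v_t$, and likewise of $b_t$. Since also $(u\otimes x)(u\otimes x)'\preceq I\otimes xx'$ for $\|u\|\le1$, we get
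\[
 G(v)\le G(x)+m\ln(1+T),\qquad G(b)\le dm\,G(x)+d\ln(1+T).
\]
This proves \eqref{eq:main}, with $C$ polynomial in $d$, $m$, $M$, $L$ and $F$.

For the logistic link, suppose that $\max_j|\mathrm{Im}\,z^j|\le1$. Then $|\sum_je^{z^j}|\ge\cos(1)\sum_j|e^{z^j}|$, so each $\sigma^i$ is holomorphic there and $|\sigma^i|\le2$. By Cauchy's estimates, the entries of $\psi$ are holomorphic and bounded by $8$ on the tube of Lemma~\ref{lem:approx}. Hence $F=(dL)^{O(B^2)}$, where $L=de^{2B}$, and $M$ can be taken polynomial in $d$ and $B$.
\end{proof}

The superpolynomial part of $C$ depends only on the range of the scores. Suppose that $\|W\|\le R$ for some large $R$, but all the scores $Wx_t$ still lie in $Z$. In place of Lemma~\ref{lem:approx}, approximate $\psi$ on $Z\times Z$ by a fixed polynomial. The same proof then works, with $F$, $M$ and $C$ polynomial in $R$.

\subsection{Two classes with an absolute constant}
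For two classes we identify forecasts and outcomes with numbers in $[0,1]$. We use the loss $(y-\gamma)^2$, which is half of the Brier loss. Let $s(z)=1/(1+e^{-z})$. The experts are $s(\ip wx)$ with $\|w\|\le B$.

We first assume that the learner receives a \emph{hint} $\bar z_t\in\R$ before each forecast.

\begin{lemma}\label{lem:hint}
Let $c=1/1300$. There is an algorithm taking $O(n^2)$ operations per step whose regret is at most
\[
 \tfrac12\|w\|^2+4\ln\det\Bigl(I+\sum_{t\le T}x_tx_t'\Bigr)
\]
against every $w$ such that $|\ip w{x_t}-\bar z_t|\le c$ for all $t$.
\end{lemma}
\begin{proof}
The algorithm maintains a quadratic function
\[
 \Phi_t(u)=\tfrac12\|u\|^2+\sum_{i\le t}q_i(\ip u{x_i})
\]
with Hessian $P_t\succ0$ and minimiser $w_t$. The individual quadratics $q_i$, defined below, need not be convex. Put $\Psi_t=\min\Phi_t+4\ln\det P_t$. We will show that, for $z=\ip w{x_t}$,
\begin{equation}\label{eq:step}
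 (y_t-\gamma_t)^2-(y_t-s(z))^2+q_t(z)\le\Psi_t-\Psi_{t-1},
\end{equation}
and that the second derivative of $q_t$ is at most $1$. The lemma follows by summing and using $\min\Phi_T\le\Phi_T(w)$.

Write $\hat z=\ip{w_{t-1}}{x_t}$ and $v=x_t'P_{t-1}^{-1}x_t$. There are two cases.

\emph{Case 1: $v>1/60$ or $|\hat z-\bar z_t|>1/25$.} Forecast $s(\bar z_t)$ and set $q_t(z)=(z-\bar z_t)^2/2$. Then
\[
 \Psi_t-\Psi_{t-1}=\frac{(\hat z-\bar z_t)^2}{2(1+v)}+4\ln(1+v)\ge c .
\]
The loss is $\frac12$-Lipschitz in the score, so the left-hand side of \eqref{eq:step} is at most $c/2+c^2/2\le c$.

\emph{Case 2: $v\le1/60$ and $|\hat z-\bar z_t|\le1/25$.} Put $p=s'(\hat z)$ and $b=2.12\,s''(\hat z)$. Forecast $s(\hat z)+2bv$, truncated to $[0,1]$. After seeing the outcome, set
\[
 r=y_t-s(\hat z),\qquad h=p^2-rb,\qquad q_t(z)=-2rp(z-\hat z)+\tfrac12h(z-\hat z)^2 .
\]
Since $|s''|\le s'$ and $|s'''|\le s'$, for $|u-\hat z|\le1/20$ we have
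\[
 0.95p\le s'(u)\le1.06p,\quad|s(u)-s(\hat z)|\le0.06p,\quad|s''(u)-s''(\hat z)|\le0.06p .
\]
Also, by convexity in $y_t$,
\[
 p|r|\le p\bigl(y_t(1-s(\hat z))+(1-y_t)s(\hat z)\bigr)=2p^2+rs''(\hat z).
\]
On this interval the second derivative of $(y_t-s(u))^2$ is therefore
\[
 2s'(u)^2-2(y_t-s(u))s''(u)\ge1.8p^2-0.13p^2-2rs''(\hat z)-0.12p|r|\ge h .
\]
The expert's score $z$ lies in the interval, so $(y_t-s(z))^2\ge r^2+q_t(z)$. Hence the left-hand side of \eqref{eq:step} is at most
\[
 (r-2bv)^2-r^2\le-4rbv+18p^2v^2 .
\]
On the other hand, $|h|\le3p\le3/4$ and $v\le1/60$. So $P_t\succ0$ and
\[
 \Psi_t-\Psi_{t-1}=-\frac{2r^2p^2v}{1+hv}+4\ln(1+hv)\ge p^2v-4rbv-36p^2v^2 .
\]
Since $54v\le1$, this proves \eqref{eq:step}.
\end{proof}

We remove the hints by enumerating runs of the Perceptron, an idea used by \citet{BPS}.

\begin{theorem}\label{thm:binary}
Given $B\ge1$ and $T\ge2$, there is a deterministic algorithm with total running time $n^2(BT)^{O(B^2)}$ whose regret against all experts $s(\ip wx)$, $\|w\|\le B$, is $O(n\ln(BT))$. The implied constants are absolute.
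\end{theorem}
\begin{proof}
For the square loss on $[0,1]$, the Aggregating Algorithm competes with any $N$ forecasting strategies with regret $\frac12\ln N$ \citep{HKW,Vovk}.

If $n\le B^2$, apply it to a grid of mesh $1/(T\sqrt n)$ in $[-B,B]^n$. The grid has $(BT)^{O(n)}$ points, and rounding $w$ to it changes the cumulative loss by $O(1)$.

Now let $n>B^2$, and fix $w$. Start with $\bar w=0$. At step $t$, while $|\ip{w-\bar w}{x_t}|>c$, add $\pm cx_t$ to $\bar w$, with the sign of $\ip{w-\bar w}{x_t}$. Then $\bar z_t=\ip{\bar w}{x_t}$ is a valid hint for $w$. Each addition lowers $\|w-\bar w\|^2$ by at least $c^2$. So the hints can be computed online from a list of at most $B^2/c^2$ pairs (step, sign).

Run the algorithm of Lemma~\ref{lem:hint} for each of the at most $(2T+1)^{B^2/c^2}$ lists, and aggregate. The regret is at most
\[
 \frac{B^2}2+4n\ln(1+T)+\frac{B^2}{2c^2}\ln(2T+1)=O(n\ln T).\qedhere
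\]
\end{proof}

\section{Kernelization}\label{sec:kernel}
Let the signals now come from an arbitrary set, and let $\mathcal F$ be an RKHS on it whose kernel satisfies $K(x,x)\le1$.

\subsection{A known link}
The experts are $\sigma(f(x))$, where $f=(f_1,\dots,f_m)$ takes values in $Z_0$ and $\sum_i\|f_i\|_{\mathcal F}^2\le B^2$. Algorithm~\ref{alg:main} uses the signals only through inner products, which we replace by values of $K$.

\begin{theorem}\label{thm:kernel}
Let $C$ be as in Theorem~\ref{thm:main}, and let $K_T=(K(x_s,x_t))_{s,t\le T}$. For every $a\ge1$, the kernelized algorithm satisfies
\[
 R_T(f)\le C\bigl(a+\ln\det(I+K_T/a)+\ln(1+T)\bigr).
\]
If $T$ is known and $a=\sqrt T$, then $R_T(f)\le3C\sqrt T$.
\end{theorem}
\begin{proof}
Project each $f_i$ onto the span of $K(x_1,\cdot),\dots,K(x_T,\cdot)$. This preserves the scores and does not increase the norms. Apply Theorem~\ref{thm:main} in this finite-dimensional space. For the last claim use $\ln\det(I+K_T/a)\le T/a$.
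\end{proof}

\begin{corollary}\label{cor:batch}
From $T$ independent examples of any distribution, one can compute in polynomial time a predictor whose expected Brier risk exceeds that of the best expert by at most $3C/\sqrt T$. For linear scores in $\R^n$, one can also achieve $4Cn\ln(1+T)/T$.
\end{corollary}
\begin{proof}
Average the $T$ prediction rules used by the algorithm, and apply the convexity of the Brier loss in the forecast.
\end{proof}

\subsection{An unknown link}
We return to two classes. For $L\ge1$, let $\mathcal S_L$ be the set of three times continuously differentiable functions $\sigma:\R\to\R$ such that
\[
 \sigma(0)\in[0,1],\qquad\sigma'\ge1/L,\qquad|\sigma'|,\,|\sigma''|,\,|\sigma'''|\le L .
\]
Every link on $[-B,B]$ with three continuous derivatives and positive slope extends to a member of some $\mathcal S_L$. For the rate $\sqrt T$ the barrier is not needed. It suffices to combine the constant-accuracy approximation with the defensive forecasting method of \citet{VTS}.

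\begin{theorem}\label{thm:sim}
There is an algorithm, not depending on $B$, $L$ or $T$, whose regret is at most $C(B,L)\sqrt T$ against all experts $\sigma(f(x))$ with $\sigma\in\mathcal S_L$ and $\|f\|_{\mathcal F}\le B$. Step $t$ takes $O(t\ln(1+t))$ operations and kernel evaluations.
\end{theorem}
\begin{proof}
Let $\chi$ be the feature map of the kernel $1+\min(p,q)$ on $[0,1]$. Every Lipschitz function $g$ on $[0,1]$ is a linear functional of $\chi(p)$, with squared norm $g(0)^2+\int_0^1(g')^2$. Put
\[
 v_t(p)=\frac{(K(x_t,\cdot),\,\chi(p))}{\sqrt3},\qquad U_t(p)=\sum_{i<t}r_i\,k\bigl(v_i(\gamma_i),v_t(p)\bigr).
\]
If $U_t(1)\ge0$, forecast $1$. Otherwise, if $U_t(0)\le0$, forecast $0$. In the remaining case find $\gamma_t$ with $|U_t(\gamma_t)|\le1/2$ by bisection. This takes $O(\ln(1+t))$ evaluations, as $U_t$ is $t$-Lipschitz. In every case $r_tU_t(\gamma_t)\le1/2$, so by induction
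\begin{equation}\label{eq:k29}
 \Bigl\|\sum_{t\le T}r_t\,\phi(v_t(\gamma_t))\Bigr\|^2\le2T .
\end{equation}

Fix an expert. Let $\tau=\sigma^{-1}$, $z_t=f(x_t)$, $\hat z_t=\tau(\gamma_t)$ and $\delta_t=z_t-\hat z_t$. Then $|\delta_t|\le L|\xi_t-\gamma_t|$, and \eqref{eq:taylor} becomes
\[
 \xi_t-\gamma_t=\sigma'(\hat z_t)\,\delta_t+\psi(z_t,\hat z_t)\,\delta_t^2 .
\]
On $[0,1]$ the functions $\tau$ and $\sigma'\circ\tau$ are bounded by $L$ and are $L^2$-Lipschitz. So $z_t$, $\hat z_t$ and $\sigma'(\hat z_t)$ are fixed linear functionals of $v_t(\gamma_t)$, with norms bounded in terms of $B$ and $L$.

The function $\psi$ is bounded by $L$ and is $L$-Lipschitz. Approximate it by Lemma~\ref{lem:approx} with $\eta=1/(2L^2)$. In the RKHS of $k$, multiplication by a linear functional $\ip u\cdot$ increases the norm by a factor of at most $\sqrt2\|u\|$. Hence there is a vector $\theta$, with norm bounded in terms of $B$ and $L$, such that
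\[
 \bigl|\xi_t-\gamma_t-\ip\theta{\phi(v_t(\gamma_t))}\bigr|\le\eta\delta_t^2\le\tfrac12(\xi_t-\gamma_t)^2 .
\]
Here $|r_t|\le1$, so \eqref{eq:regret} and \eqref{eq:k29} bound the regret by $2\|\theta\|\sqrt{2T}$.
\end{proof}

\section{Discussion}\label{sec:disc}
Up to constant factors, the guarantees of \citet{ZK} for linear and kernel experts hold in polynomial time after any smooth invertible link is applied. The next two propositions show how far this can be improved. Both use known arguments.

\begin{proposition}
For two classes, $B\ge1$ and $T\ge n$, every algorithm has worst-case regret $\Omega(n\ln(1+T/n^2))$ against logistic experts.
\end{proposition}
\begin{proof}
Present each basis vector $\lfloor T/n\rfloor$ times, with Bernoulli outcomes of mean $s(w^i)$ for the $i$-th vector. Fill any remaining steps with zero signals and fair coins. Draw the means independently from a cosine-squared density on $[s(-n^{-1/2}),s(n^{-1/2})]$. Then $\|w\|\le1$, and the prior has Fisher information $O(n)$. By the van Trees inequality \citep{GL}, any estimate of a mean from $j$ outcomes has expected squared error $\Omega(1/(j+n))$. The expected regret against $w$ is the sum of these errors.
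\end{proof}

So the rate $n\ln T$ is optimal for $T\ge n^3$. Theorem~\ref{thm:binary} is optimal up to an absolute constant if also $T\ge B$. Taking $n=\lfloor\sqrt T\rfloor$ shows that the rate $\sqrt T$ in Section~\ref{sec:kernel} is optimal.

The second proposition is the reduction of \citet{Daniely}, adapted to the Brier loss. Let $u\in\{0,\pm1\}^N$ have $q$ random non-zero positions with random signs. A noisy $q$-XOR example for a hidden $\alpha\in\{\pm1\}^N$ is $u$ together with the label $\prod_{i:u^i\ne0}u^i\alpha^i$, flipped with probability $1/10$.

\begin{proposition}
Assume there is $c>0$ such that, for every large constant $q$, no polynomial-time test distinguishes $N^{cq}$ noisy $q$-XOR examples from randomly labelled ones with constant advantage. Then for no $\epsilon>0$ does an algorithm with running time $\mathrm{poly}(n,B,T)$ have regret $\mathrm{poly}(n,B)\,T^{1-\epsilon}$ against logistic experts.
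\end{proposition}
\begin{proof}
The noiseless label is a function of $\ip u\alpha$, and $|\ip u\alpha|\le4\sqrt q$ with probability at least $15/16$. Interpolate the label on this range by a polynomial $P$ of degree at most $4\sqrt q$. Let $x$ be the normalised vector of monomials in $u$ up to this degree. Then $10P(\ip u\alpha)=\ip wx$, where $n$ and $\|w\|$ are $N^{O(\sqrt q)}$.

With labels coded as $0$ and $1$, this expert has mean loss at most $1/16+1/10+e^{-20}<1/5$. So for some $T=N^{O(\sqrt q)}$ the algorithm has average loss below $0.22$ with high probability. On random labels its average loss exceeds $0.24$ with high probability. For large $q$ this contradicts the assumption.
\end{proof}

Most earlier efficient algorithms for these models avoid the non-convexity in one of three ways. The first is to replace the Brier loss by the convex loss that matches the link. \citet{KW} do this, and logarithmic regret for that loss is obtained by \citet{Foster}, \citet{JGR} and \citet{DCZ}. The second is to assume that the model is correct \citep{KS,KKKS}. The third is to accept a loss which is a multiple, or a root, of the best one \citep{FCG,DKTZ,GGKS}. In particular, \citet{GGKS} use calibrated forecasts to obtain such bounds for unknown links, under weaker smoothness conditions than ours. For links in $\mathcal S_L$, Theorem~\ref{thm:sim} brings the approximation factor down to one.

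The closest earlier result with factor one is that of \citet{SSS}. Their approximation error must be of the order of the target excess risk $\epsilon$, which leads to $(B/\epsilon)^{O(B)}$ examples for the logistic link. Corollary~\ref{cor:batch} needs $9C^2/\epsilon^2$ examples. Like their predictors, ours are not themselves of the form $\sigma(Wx)$, so they do not solve the problem of finding the best weights.

Our constants are large, and we have not tested the algorithms on data. We do not know whether the regret of Theorem~\ref{thm:binary} can be reached in time $f(B)\,\mathrm{poly}(n,T)$, or what the best dependence of $C$ on $B$ and $d$ is.

\end{document}
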